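\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]

\title{\bf A Short Proof of the Coverage Condition for Optimality Preservation in Constrained Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a learning agent that a supervisor confines to a specified language of action sequences. Chen proved that such a supervisor preserves optimality, meaning that every non-goal state-action pair keeps a positive probability of being visited, if and only if the specification covers the environment. We give a self-contained proof of a few lines. The strings of positive probability obey the recursion that defines the supervised language, so the two sets are equal, and one chain of equivalences then gives both directions. The proof needs no automaton realizing the supervisor, no product construction and no auxiliary lemma. It therefore also applies to specifications that are not regular.

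\vspace*{0.2in}
\noindent
{\bf Keywords}
{\em Constrained exploration, supervision, optimality preservation, coverage, probabilistic languages}
\end{abstract}

\section{Introduction}

A reinforcement-learning agent estimates the value of an action by trying it. Accordingly, the classical convergence theorem for $Q$-learning asks that every action be tried repeatedly at every state \cite{watkins}. A rule that forbids some sequences of actions may or may not be compatible with this demand.

\subsection{The optimality preservation problem}

Chen \cite{chen} models the environment by an automaton $\mathbf{G}$ and the permitted action sequences by a language $\mathcal{L}$. A {\em supervisor} enforces $\mathcal{L}$ by disabling actions according to what the agent has done so far. It is {\em effective} if it permits exactly the sequences in $\mathcal{L}$. It is {\em optimality-preserving} if every action still has a positive probability of being tried at every non-goal state.

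\begin{example}\label{ex:corridor}
A corridor has states $0,1,2$, with start $0$ and goal $2$. The action $r$ moves one state to the right, and the action $w$ waits. If the substring $rr$ is forbidden, then the permitted sequences $w$, $r$, $rw$ and $rwr$ end by visiting $(0,w)$, $(0,r)$, $(1,w)$ and $(1,r)$, so no pair is lost. If $rw$ is forbidden instead, then $(1,w)$ is never visited.
\end{example}

In the first case the specification is said to {\em cover} the environment. The main theorem of \cite{chen}, numbered 5.1 there, states that an effective supervisor is optimality-preserving exactly when $\mathcal{L}$ covers $\mathbf{G}$. Our purpose is to simplify its proof.

\subsection{Literature survey}

Control by disabling actions is due to Ramadge and Wonham \cite{ramadge}, and the recursive definition of the supervised language is standard in their theory \cite{cassandras}. Probabilistic languages and their supervision are studied in \cite{garg,pantelic}. In reinforcement learning, Alshiekh et al.\ \cite{alshiekh} enforce safety specifications with shields, and Raman et al.\ \cite{raman} combine $Q$-learning with a supervisor that restricts action sequences. Both seek a policy for the constrained problem, whereas Chen asks whether the unconstrained problem can still be learned.

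\subsection{Novelty and key limitation}

The only earlier proof of the theorem that we know is the one in \cite{chen}. It has four stages.
\begin{enumerate}
\item The supervisor is realized by a finite automaton $\mathbf{H}$ (Proposition 5.1 there, which rests on Lemma 5.1).
\item The probability of a visit is split into a selection probability, an enabling probability and a string probability in the product $\mathbf{H}\|\mathbf{G}$ (Equation (6) there).
\item The probability of a permitted string of length $t$ is expanded into $2t$ factors and shown to be positive (Lemma 5.2 and Appendix A there). This gives sufficiency.
\item A second argument goes through the same factors to obtain necessity.
\end{enumerate}
We observe that the one-step rule for string probabilities, once we record only whether each term is positive, {\em is} the definition of the supervised language. This removes the first two stages and replaces the last two by a single identity of sets.

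Both proofs are elementary, and both rest on the multiplication rule for probabilities. What is gained is the removal of the intermediate constructions, and with them the hypothesis that $\mathcal{L}$ is regular. As in \cite{chen}, the theorem concerns visit probabilities. Convergence of a particular learning algorithm needs further assumptions on its step sizes and exploration rates.

\subsection{Related work}

The ingredients of our argument are standard. Passing from non-negative weights to their support is a familiar step in the theory of weighted automata (see, e.g., \cite{kirsten}). Writing a reachability event as a countable union over finite paths is the usual method for Markov chains \cite[Chapter 10]{baier}. In reinforcement learning, Xu et al.\ \cite[Lemma 1]{xu} use an induction to show that their algorithm explores every attainable trajectory of bounded length, and Corazza et al.\ \cite[Lemma 2]{corazza} prove a similar exploration lemma. We use none of these results in the proofs below, nor any result of \cite{chen}.

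\subsection{Organization}

Sections \ref{sec:prelim} and \ref{sec:model} contain only notation and definitions. Section \ref{sec:main} proves the theorem, gives a test for coverage and works through two scenarios. Section \ref{sec:discussion} discusses the scope of the argument, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal{A}$ be a finite set of actions. We write $\mathcal{A}^{\ast}$ for the countable set of finite strings over $\mathcal{A}$, and $\lambda$ for the empty string. A {\em language} is a set of strings. It is {\em prefix-closed} if it contains $l$ whenever it contains $la$, for $l\in\mathcal{A}^{\ast}$ and $a\in\mathcal{A}$.

An automaton $\mathbf{G}=(\mathcal{S},\mathcal{A},\delta,s^{\circ},\mathcal{S}^{\bullet})$ has a finite state set $\mathcal{S}$, a possibly partial transition function $\delta:\mathcal{S}\times\mathcal{A}\to\mathcal{S}$, an initial state $s^{\circ}$ and a set $\mathcal{S}^{\bullet}$ of goal states. An action $a$ is {\em active} at $s$ if $\delta(s,a)$ is defined. Extending $\delta$ to strings in the usual way, we put
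\[
\mathbb{C}(s)=\{l\in\mathcal{A}^{\ast}\mid \delta(s^{\circ},l)=s\},
\qquad
L(\mathbf{G})=\bigcup_{s\in\mathcal{S}}\mathbb{C}(s).
\]

\section{Automaton Model of Constrained Learning}
\label{sec:model}

The model and the three properties defined below come from \cite{chen}. There the environment $\mathbf{G}$ is also assumed to be trim, $\delta$ to be total and the specification to be regular. We need none of these assumptions.

\subsection{Supervision}

A {\em supervisor} $\Pi$ assigns to each $l\in L(\mathbf{G})$ a set $\Pi(l)$ of {\em enabled} actions, chosen among those active at $\delta(s^{\circ},l)$. For other strings we set $\Pi(l)=\varnothing$. The {\em supervised language} $L(\Pi/\mathbf{G})$ is defined by recursion on length:
\begin{equation}\label{eq:language}
\lambda\in L(\Pi/\mathbf{G}),\qquad
la\in L(\Pi/\mathbf{G})\iff l\in L(\Pi/\mathbf{G})\ \text{and}\ a\in\Pi(l).
\end{equation}
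The customary further condition $la\in L(\mathbf{G})$ is implied by $a\in\Pi(l)$.

\begin{definition}
A {\em specification} is a prefix-closed language $\mathcal{L}\subseteq L(\mathbf{G})$. A supervisor $\Pi$ is {\em effective} for $\mathcal{L}$ if $L(\Pi/\mathbf{G})=\mathcal{L}$.
\end{definition}

\begin{definition}
A specification $\mathcal{L}$ {\em covers} $\mathbf{G}$ if for every $(s,a)\in(\mathcal{S}-\mathcal{S}^{\bullet})\times\mathcal{A}$ some $l\in\mathbb{C}(s)\cap\mathcal{L}$ satisfies $la\in\mathcal{L}$.
\end{definition}

\subsection{Learning behavior}

An episode starts from the empty string. Having executed $l$, the agent stops if $\Pi(l)$ is empty, and otherwise draws its next action from a distribution $\pi_b(\cdot\,|\,l)$. We set $\pi_b(\cdot\,|\,l)=0$ in the former case. As in \cite[Section 4 and Appendix A]{chen}, this {\em behavior policy} can select every enabled action and no other:
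\begin{equation}\label{eq:policy}
\pi_b(a\,|\,l)>0\iff a\in\Pi(l).
\end{equation}
The probability $P(l)$ that the episode begins with $l$ is thus given by
\begin{equation}\label{eq:prob}
P(\lambda)=1,\qquad P(la)=P(l)\,\pi_b(a\,|\,l).
\end{equation}
The episode {\em visits} $(s,a)$ if the agent executes $a$ at $s$, that is, if the episode begins with $la$ for some $l\in\mathbb{C}(s)$. Following \cite{chen}, we denote the probability of this event by $p(a|s)$.

\begin{definition}
A supervisor is {\em optimality-preserving} if $p(a|s)>0$ for every $(s,a)\in(\mathcal{S}-\mathcal{S}^{\bullet})\times\mathcal{A}$.
\end{definition}

\section{Coverage and Optimality Preservation}
\label{sec:main}

\subsection{The main result}

\begin{theorem}[Chen]\label{thm:main}
A supervisor $\Pi$ that is effective for $\mathcal{L}$ is optimality-preserving if and only if $\mathcal{L}$ covers $\mathbf{G}$.
\end{theorem}

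\noindent{\bf Proof}: By (\ref{eq:policy}) and (\ref{eq:prob}),
\[
P(\lambda)>0,\qquad P(la)>0\iff P(l)>0\ \text{and}\ a\in\Pi(l).
\]
This is the recursion (\ref{eq:language}), so by induction on length $\{l\mid P(l)>0\}=L(\Pi/\mathbf{G})=\mathcal{L}$. A countable union of events has positive probability exactly when one of the events does. Hence, for every pair $(s,a)$,
\begin{equation}\label{eq:chain}
\begin{aligned}
p(a|s)>0
&\iff P(la)>0\ \text{for some}\ l\in\mathbb{C}(s)\\
&\iff la\in\mathcal{L}\ \text{for some}\ l\in\mathbb{C}(s).
\end{aligned}
\end{equation}
Such an $l$ lies in $\mathcal{L}$, since $\mathcal{L}$ is prefix-closed. Letting $(s,a)$ range over $(\mathcal{S}-\mathcal{S}^{\bullet})\times\mathcal{A}$ gives the theorem. \hfill$\Box$

\begin{remark}
In \cite{chen}, $p(a|s)$ is introduced as the probability of a visit, but Equation (6) there expresses it as the probability $P(la)$ of a single route $l\in\mathbb{C}(s)$. Its positivity is then read as positivity for some route. That reading is the middle condition of (\ref{eq:chain}), so the theorem is proved under either interpretation.
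\end{remark}

\subsection{Deciding coverage}

The product automaton is useful when coverage has to be checked. Suppose that $\mathcal{L}=L(\mathbf{H})$ for an automaton $\mathbf{H}$ over $\mathcal{A}$. The states of $\mathbf{H}\|\mathbf{G}$ are the pairs of states to which a common string leads $\mathbf{H}$ and $\mathbf{G}$, and an action is active at a pair if it is active at both components. The following condition is shown to be sufficient in \cite[Theorem 5.2]{chen}. It is also necessary.

\begin{proposition}
The specification $\mathcal{L}=L(\mathbf{H})$ covers $\mathbf{G}$ if and only if, for every $(s,a)\in(\mathcal{S}-\mathcal{S}^{\bullet})\times\mathcal{A}$, the action $a$ is active at some state of $\mathbf{H}\|\mathbf{G}$ with second component $s$.
\end{proposition}

\noindent{\bf Proof}: The states with second component $s$ are those reached by the strings $l\in\mathbb{C}(s)\cap\mathcal{L}$. The action $a$ is active at the state reached by $l$ exactly when $la\in L(\mathbf{H})\cap L(\mathbf{G})=\mathcal{L}$. \hfill$\Box$

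\subsection{Illustrative scenarios}

Close the corridor of Example \ref{ex:corridor} into a ring by setting $\delta(2,r)=0$ and $\delta(2,w)=2$, so that $\delta$ is total.

In the first scenario, the agent may never have moved more often than it has waited. This specification is not regular, so no finite automaton realizes its supervisor. The strings $w$, $wr$, $wrw$ and $wrwr$ show that it covers the ring. By Theorem \ref{thm:main}, an effective supervisor for it is optimality-preserving.

The second scenario concerns termination. The informal description in \cite{chen} ends an episode at a goal, while the definition of coverage and the probability formulas there let a string continue past one. Theorem \ref{thm:main} holds under either convention. A total $\delta$ gives the formal setting of \cite{chen}. To stop at goals, delete the transitions leaving them and restrict $\Pi$ and $\mathcal{L}$ to the resulting automaton.

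However, the same convention must be used on both sides of the equivalence. The specification $\{\lambda,r\}\cup rr\mathcal{A}^{\ast}$ covers the ring, because $rrr$ returns to state $0$ and everything is permitted afterwards. Yet an agent that stops at the goal executes only $rr$ and never waits. Deleting the transitions that leave the goal reduces the specification to $\{\lambda,r,rr\}$, which correctly fails to cover.

\section{Discussion}
\label{sec:discussion}

The proof uses only which one-step probabilities are positive. Their values may depend on the whole history of the episode. Moreover, (\ref{eq:chain}) holds pair by pair, so it identifies exactly which pairs are lost when coverage fails.

The same argument handles random transitions, a direction raised in \cite[Section 6]{chen}. Suppose that every action is available at every state and that the next state is drawn from a kernel $T(s'\,|\,s,a)$. Let $\mathbb{C}(s)$ now consist of the action strings of paths from $s^{\circ}$ to $s$ whose transitions all have $T>0$. Each step multiplies the probability of a path by $\pi_b(a\,|\,l)\,T(s'\,|\,s,a)$. By induction, a path from $s^{\circ}$ has positive probability exactly when all its transitions have $T>0$ and its action string lies in $L(\Pi/\mathbf{G})=\mathcal{L}$. A visit to $(s,a)$ is the union, over the countably many paths ending at $s$, of the events that the agent follows the path and then selects $a$. So again $p(a|s)>0$ exactly when $la\in\mathcal{L}$ for some $l\in\mathbb{C}(s)$. Checking this condition still requires knowing which transitions are possible.

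\section{Conclusion}
\label{sec:conclusion}

Chen's theorem follows from one identity: under an effective supervisor, the strings of positive probability are exactly those of the specification. This identity comes directly from the defining recursions, and it gives necessity and sufficiency together for every prefix-closed specification.

\end{document}
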